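\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{A Short Proof of Holdout Reuse with Correlated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who consults a holdout set repeatedly, choosing each query after seeing earlier answers, can overfit to it. Dwork \emph{et al.} showed that a differentially private algorithm prevents this for i.i.d.\ samples. Zhao extended the guarantee to correlated samples, with a sample size expressed through Markov quilts, by way of Bayesian differential privacy, a martingale bound on max-information, and a concentration inequality. We replace these three steps by one lemma, proved with a chain of four elementary inequalities and the fact that $e^u\le 1+ue^u$. This gives a self-contained proof of Zhao's holdout theorem with the same algorithm, parameters and sample size, including the case of Markov chains. It also closes a gap: the original proof uses an intermediate single-query bound that is false as stated, and we give a counterexample and a correction.
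\end{abstract}

\section{Introduction}

A holdout set gives a reliable estimate for a query that was chosen without looking at it. Once queries are chosen \emph{adaptively}, they depend on the holdout set and this guarantee is lost. Dwork \emph{et al.}~\cite{holdout,validity} restored it using \emph{differential privacy}. Their algorithm Thresholdout answers from the training set when the training and holdout sets roughly agree, and gives a noisy holdout answer otherwise. Their analysis assumes i.i.d.\ samples.

Records from a time series, a family or a social network are correlated. Zhao~\cite{zhao} stated a guarantee for Thresholdout under an arbitrary joint distribution, in which the sample size depends on how many records lie near each record and how much that record influences the rest. His main result on holdout reuse, \cite[Theorem~2]{zhao}, covers the whole execution of the algorithm. Between the privacy of the algorithm and a final union bound, its proof has three steps. It converts differential privacy into Bayesian differential privacy, using lemmas from a companion paper. It then bounds max-information, using a Doob martingale, the Azuma--Hoeffding inequality and a sum over level sets. Finally, it applies a concentration inequality for a fixed query.

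We prove the same theorem without these steps. Conditioning on the output of a private algorithm reweights the data distribution by a function that changes little when one record changes. Such a weight can move the mean of a query only a little. The exponential of the query is \emph{another weight of the same kind}, so we apply the bound on means to the product of the two weights. The result is already a tail bound. Thus one short argument (Lemma~\ref{lem:weight}) handles adaptivity, correlation and concentration together. It needs neither martingales nor the monitor argument used in later work on correlated data~\cite{kss}. The only result we quote is the textbook convergence rate of a reversible Markov chain, and only for the statement about Markov chains.

A new proof is also needed for correctness. The concentration inequality used in~\cite{zhao} is one for independent samples, and the Markov quilt half of the intermediate \cite[Theorem~1]{zhao} is false as stated (Example~\ref{exa}). We prove its Markov blanket half unchanged, and its quilt half under an extra condition on the noise rate. The parameters of the main theorem satisfy this condition, so the main theorem loses nothing.

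Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:results} the results, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Adaptive Statistical Learning}

The holdout set $X=(X_1,\dots,X_n)$ has an arbitrary distribution $\cP$ on $\cX^n$, where $\cX$ is countable. A function $f:\cX\to[0,1]$ defines a \emph{statistical query}, with empirical and true values
\[
Q(x)=\frac1n\sum_{i=1}^n f(x_i),\qquad Q(\cP)=\frac1n\sum_{i=1}^n\E f(X_i).
\]
An analyst who knows a training set $D$ sends statistical queries $Q_1,\dots,Q_m$ to Algorithm~1, choosing each one from the earlier answers. As usual, these answers are the analyst's only access to $X$: the set $D$ and the analyst's coins are independent of $X$, and we condition on them throughout. We write $\Lap(r)$ for the distribution with density $e^{-|z|/r}/(2r)$.

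\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1} (Thresholdout~\cite{holdout}, with the noise scales of~\cite{zhao}).

\smallskip
\emph{Input:} $X$, $D$, noise rate $\sigma>0$, integer budget $B\ge1$, threshold $T>0$.

Draw $\delta\sim\Lap(\sigma)$. On query $Q_j$, draw $\gamma_j\sim\Lap(2\sigma)$ and $\xi_j\sim\Lap(4\sigma)$, and do the following.
\begin{enumerate}
\item If $B$ noisy answers have already been given, output $a_j={\perp}$.
\item Otherwise, if $|Q_j(X)-Q_j(D)|+\gamma_j>T+\delta$, output the \emph{noisy answer} $a_j=Q_j(X)+\xi_j$ and redraw $\delta$.
\item Otherwise, output $a_j=Q_j(D)$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Differential Privacy}

Two datasets are \emph{neighbors} if they differ in one record. We call $w:\cX^n\to(0,\infty)$ \emph{$s$-smooth} if $w(x)\le e^s w(x')$ for all neighbors $x,x'$. Smooth functions are bounded, so all expectations below are finite. We use $\epsilon$-differential privacy~\cite{dmns} in its density form: the likelihood $x\mapsto p(y\mid x)$ of each possible output $y$ is $\epsilon$-smooth.

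\subsection{Measuring Correlations}

\textbf{Markov quilt.} A \emph{Markov quilt} of $X_i$~\cite{song,zhao} comes with a partition of the other indices into a nearby set $N_i$, the quilt $S_i$ itself, and a remote set $R_i$. The only property we use is that $X_{R_i}$ is independent of $X_i$ given $X_{S_i}$. The \emph{Markov blanket} is a quilt with $N_i=\emptyset$. We put $k_i=|N_i|+1$ and $F_i=S_i\cup R_i$, so that exactly $k_i$ indices lie outside $F_i$.

\medskip\noindent
\textbf{Max-influence.} The \emph{max-influence} of $X_i$ on its quilt~\cite{song} is the least $b_i\in[0,\infty]$ such that $\pr[x_{S_i}\mid x_i']\le e^{b_i}\,\pr[x_{S_i}\mid x_i]$ for all $x_{S_i}$ and all possible values $x_i,x_i'$ of $X_i$. Averaging over $x_i'$ and multiplying by $\pr[x_{R_i}\mid x_{S_i}]$ gives
\begin{equation}\label{eq:far}
\pr[x_{F_i}\mid x_i]\ge e^{-b_i}\,\pr[x_{F_i}].
\end{equation}
Zhao's $b_i$ is the maximum of this influence conditioned on $X_L$, over all $L\subseteq N_i$. Ours is the term $L=\emptyset$, so it is no larger, and the hypotheses below follow from his. For a blanket the two agree.

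\section{The Results}\label{sec:results}

The sample size in~\cite{zhao} is
\[
n_\#(B,\sigma,\tau,\beta)=\max\left\{\frac{9\ln(4/\beta)}{\tau^2},\ \max_{1\le i\le n}\ \min_{\text{quilts of }X_i}\ \frac{9Bk_i}{4\sigma(\tau/3-4b_i)}\right\},
\]
where only quilts with a positive denominator are admitted and an empty minimum is $+\infty$. The same expression with blankets in place of quilts is denoted by $n_*(B,\sigma,\tau,\beta)$. If $n\ge n_\#$, then by rearranging we can choose a quilt for each record so that
\begin{equation}\label{eq:cond}
4b_i+\epsilon k_i\le\frac{\tau}{3}\quad\text{for all } i,\qquad\text{where }\epsilon=\frac{9B}{4\sigma n}.
\end{equation}
If $n\ge n_*$, the blankets are such a choice. Given a choice of quilts, we write
\[
b=\frac1n\sum_{i=1}^n b_i,\qquad k=\frac1n\sum_{i=1}^n k_i .
\]
Our theorems are numbered as their counterparts in~\cite{zhao}. The first concerns a single query.

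\begin{thm}\label{thm:one}
Let $\tau>0$, and suppose that the chosen quilts satisfy~\eqref{eq:cond}. Then for every analyst interacting with Algorithm~1 and every $j$,
\begin{equation}\label{eq:one}
\pr\big[|Q_j(X)-Q_j(\cP)|\ge\tau\big]\le 2e^{-n\tau^2/(9k)}\le 2e^{-3B\tau/(4\sigma)}.
\end{equation}
In particular, this probability is at most $\beta\in(0,1)$ if either
\begin{enumerate}
\item[(a)] $n\ge n_*(B,\sigma,\tau,\beta)$, or
\item[(b)] $n\ge n_\#(B,\sigma,\tau,\beta)$ and $\sigma\le 3B\tau/(4\ln(2/\beta))$.
\end{enumerate}
\end{thm}

Part (a) is as in \cite[Theorem~1]{zhao}. Part (b) is stated there with no condition on $\sigma$, but some condition is necessary.

\begin{exa}\label{exa}
Fix any $B$ and $\sigma$, and let $\tau=1/2$, $r=\lceil 27B/(2\sigma)\rceil$ and $\beta=2^{-r}$. Let $X$ consist of $r$ independent fair bits, each repeated $k$ times. Take $S_i=\emptyset$, and let $N_i$ index the other copies of $X_i$. Then $b_i=0$ and $\epsilon k_i=9B/(4\sigma r)\le\tau/3$, so $n=rk\ge n_\#$ for large $k$. Yet the fixed query $f(u)=u$ has error $1/2$ whenever all the bits agree, which happens with probability $2\beta$. The same example violates the bound $2e^{-n\tau^2/2}$ used for a fixed query in \cite[Appendix~A.2]{zhao}.
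\end{exa}

The main theorem needs no extra condition.

\begin{thm}[Holdout reuse]\label{thm:main}
Let $\tau>0$, $\beta,c\in(0,1)$ and $m\ge B\ge1$. Run Algorithm~1 with
\[
\sigma=\frac{(1-c)\tau}{12\ln(4m/\beta)},\qquad T=\frac{(1+c)\tau}{2},
\]
and let $Z_j=|\{l\le j:|Q_l(D)-Q_l(\cP)|\ge c\tau\}|$. For every $\cP$ and every analyst, if
\begin{equation}\label{eq:size}
n\ge n_\#\Big(B,\ \sigma,\ \frac{(1-c)\tau}{4},\ \frac{\beta}{2m}\Big),
\end{equation}
then
\[
\pr\Big[\exists j\le m:\ Z_j<B\ \text{ and }\ \big(a_j={\perp}\ \text{ or }\ |a_j-Q_j(\cP)|\ge\tau\big)\Big]\le\beta .
\]
If $X$ is a time-homogeneous, irreducible, aperiodic and reversible Markov chain on a finite state space, with any initial distribution, then \eqref{eq:size} holds for all $n$ above a threshold that is
\[
O\Big(\frac{B\ln(1/\tau)}{\tau^2}\,\ln\frac m\beta\Big)
\]
for small $\tau$ and $\beta$. The implied constant depends only on $c$ and the transition matrix.
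\end{thm}

Condition~\eqref{eq:size} is the exact condition of \cite[Theorem~2]{zhao}. (Its $O(\cdot)$ paraphrase there has $\tau/3$ where substitution gives $(1-c)\tau/12$.)

We do not use the max-information bound \cite[Theorem~3]{zhao}. Since it is of separate interest, the Appendix recalls the definitions and gives a short proof of a sharper form.

\begin{thm}\label{thm:info}
If $Y$ is $\epsilon$-Bayesian differentially private, with $\epsilon>0$, then for all $\beta\in(0,1)$,
\[
I_\infty^\beta(X;Y(X))\le\Big(\frac{\epsilon^2n}{8}+\epsilon\sqrt{\frac{n\ln(1/\beta)}{2}}\Big)\log_2e
\le\Big(2\epsilon^2n+\epsilon\sqrt{2n\ln(2/\beta)}\Big)\log_2e .
\]
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Useful Lemmas}

The first lemma says that a query stays concentrated near its true value under any smooth reweighting of $\cP$. Expectations in it are over $X\sim\cP$, and we omit the argument $X$ from weights.

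\begin{lem}\label{lem:weight}
Choose any quilts with finite $b_i$. Let $w$ be $\epsilon$-smooth with $\E w=1$, and let $Q$ be a fixed statistical query. Then for all $t>0$,
\[
\E\Big[w\cdot\mathbf 1\big\{|Q(X)-Q(\cP)|\ge b+\epsilon k+t\big\}\Big]\le 2e^{-nt^2/(4k)} .
\]
\end{lem}

\begin{proof}
Let $f$ define $Q$, and put $\mu_i=\E f(X_i)\in[0,1]$. For any $s$-smooth $v$, let $v_i(x)$ be the infimum of $v$ over the datasets that agree with $x$ on $F_i$. Then $v_i$ depends only on $x_{F_i}$, and $e^{-sk_i}v\le v_i\le v$. Using \eqref{eq:far} in the second step,
\[
\E[f(X_i)\,v]\ \ge\ \E[f(X_i)\,v_i]\ \ge\ e^{-b_i}\mu_i\,\E v_i\ \ge\ e^{-b_i-sk_i}\mu_i\,\E v\ \ge\ (\mu_i-b_i-sk_i)\,\E v .
\]
Averaging over $i$ gives
\begin{equation}\label{eq:mean}
\E\big[\big(Q(\cP)-Q(X)-b-sk\big)\,v\big]\le0\qquad\text{for every $s$-smooth }v.
\end{equation}

Now put $\lambda=t/(2k)$, $s=\epsilon+\lambda$ and
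\[
U=n\lambda\big(Q(\cP)-Q(X)-b-sk\big).
\]
Changing one record changes $U$ by at most $\lambda$. Hence $v=we^U$ is $s$-smooth, and \eqref{eq:mean} says that $\E[wUe^U]\le0$. Since $1-u\le e^{-u}$, we have $e^u\le1+ue^u$ for all real $u$, and so
\[
\E[we^U]\le\E w+\E[wUe^U]\le1 .
\]
On the event $Q(\cP)-Q(X)\ge b+\epsilon k+t$ we have $U\ge n\lambda(t-\lambda k)=nt^2/(4k)$. By Markov's inequality, this event has $w$-weighted probability at most $e^{-nt^2/(4k)}$. Replacing $f$ by $1-f$ gives the other tail.
\end{proof}

The second lemma is the known privacy guarantee of Thresholdout. We include its standard proof \cite[Section~3.6]{book} for completeness. The \emph{transcript} lists the branch taken and the answer given in each round. Its density $p(y\mid x)$ is taken with respect to counting measure on the branches and Lebesgue measure on the noisy answers.

\begin{lem}\label{lem:privacy}
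For every possible transcript $y$, the function $x\mapsto p(y\mid x)$ is $\epsilon$-smooth with $\epsilon=9B/(4\sigma n)$.
\end{lem}

\begin{proof}
The transcript determines all the queries. The rounds that make a comparison fall into at most $B$ blocks, one for each draw of $\delta$ that is used. Each block contributes a positive factor to $p(y\mid x)$: the probability that its comparisons come out as in $y$, times the density of its noisy answer if it has one.

Passing from $x$ to a neighbor $x'$ changes each $Q_j(x)$, and each $|Q_j(x)-Q_j(D)|$, by at most $1/n$. Add $1/n$ to the block's $\delta$, and add $2/n$ to the $\gamma_j$ of its noisy round, if any. This translation takes noise values that produce the given comparisons on $x$ to values that produce them on $x'$. A shift by $h$ changes the density of $\Lap(r)$ by a factor of at most $e^{|h|/r}$. Counting $\delta$, $\gamma_j$ and the noisy answer, the block's factor at $x$ is therefore at most
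\[
\exp\Big(\frac{1/n}{\sigma}+\frac{2/n}{2\sigma}+\frac{1/n}{4\sigma}\Big)=e^{\epsilon/B}
\]
times its factor at $x'$. Multiply over the blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Condition on the transcript $y$. This fixes $Q_j$ and, by Bayes' rule, reweights $\cP$ by
\[
w(x)=\frac{p(y\mid x)}{\E\,p(y\mid X)},
\]
which is $\epsilon$-smooth by Lemma~\ref{lem:privacy}. Averaging \eqref{eq:cond} gives $b+\epsilon k\le\tau/3$. So Lemma~\ref{lem:weight} with $t=2\tau/3$ gives the first bound in \eqref{eq:one} conditionally on $y$, and hence unconditionally. The second bound follows because $\epsilon k\le\tau/3$ means $n/k\ge27B/(4\sigma\tau)$. Part (a) follows from the first bound with $k=1$, and part (b) from the second. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

What remains is a union bound, as in~\cite{holdout,zhao}. Put $\alpha=(1-c)\tau/4$ and $\ell=\ln(4m/\beta)>\ln4$. Then $\sigma=\alpha/(3\ell)$ and $T=c\tau+2\alpha=\tau-2\alpha$. Draw in advance $m$ values of each kind of noise, and consider the requirements
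\[
|\delta|<\alpha/3,\qquad|\gamma_j|<2\alpha/3,\qquad|\xi_j|<3\alpha,\qquad|Q_j(X)-Q_j(\cP)|<\alpha .
\]
The first three fail with probabilities $e^{-\ell}$, $e^{-\ell}$ and $e^{-9\ell/4}$. By \eqref{eq:one} with $\alpha$ in place of $\tau$, the last fails with probability at most $2e^{-9B\ell/4}$. Hence all $4m$ requirements hold, except with probability at most
\[
m\big(2e^{-\ell}+3e^{-9\ell/4}\big)\le4me^{-\ell}=\beta .
\]

Suppose they hold. If $a_j=Q_j(D)$ is given in Step~3, then $|Q_j(X)-Q_j(D)|<T+\alpha$, so the error of $a_j$ is less than $T+2\alpha=\tau$. A noisy answer has error less than $4\alpha\le\tau$. Moreover, a noisy answer requires $|Q_j(X)-Q_j(D)|>T-\alpha$, and thus $|Q_j(D)-Q_j(\cP)|>T-2\alpha=c\tau$. So $Z_j$ counts every noisy round up to $j$, and $Z_j<B$ implies $a_j\ne{\perp}$. This proves the first assertion.

\medskip\noindent
\textbf{Markov chains.} Let $K$ be the transition matrix, $\pi$ its stationary distribution, $\rho=\min_u\pi(u)$, and $g>0$ its absolute spectral gap. The standard estimate for reversible chains \cite[Section~12.2]{lp} is
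\[
\Big|\frac{K^d(u,u')}{\pi(u')}-1\Big|\le\theta:=\frac{e^{-gd}}{\rho}\qquad\text{for all states }u,u'.
\]
So two entries in the same column of $K^d$ have ratio at most $\kappa=(1+\theta)/(1-\theta)$ when $\theta<1$. For $\tau\le1$, take $d=\lceil g^{-1}\ln(168/(\rho\alpha))\rceil$, so that $\theta\le\alpha/168<1/7$.

As in~\cite{song}, let $S_i$ consist of the indices at distance exactly $d$ from $i$, and $N_i$ of the other indices closer to $i$. Then $k_i<2d$ and
\[
\pr[x_{S_i}\mid x_i]=\Big(\pr[x_{i-d}]\,\frac{K^d(x_{i-d},x_i)}{\pr[x_i]}\Big)\cdot K^d(x_i,x_{i+d}),
\]
where the first factor is omitted if $i-d<1$ and the second if $i+d>n$. When the fraction is present, $\pr[x_i]$ is an average of the column $K^d(\cdot,x_i)$, so the fraction lies in $[1/\kappa,\kappa]$. Changing $x_i$ therefore changes the two factors by ratios of at most $\kappa^2$ and $\kappa$, and
\[
b_i\le3\ln\kappa\le\frac{6\theta}{1-\theta}\le7\theta\le\frac{\alpha}{24}.
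\]
(This also bounds Zhao's $b_i$, since conditioning on nearby records on one side only replaces that side's factor by one that does not depend on $x_i$.) Thus $\alpha/3-4b_i\ge\alpha/6$, and the right side of \eqref{eq:size} is at most
\[
\max\Big\{\frac{9\ln(8m/\beta)}{\alpha^2},\ \frac{9B\cdot2d}{4\sigma\cdot\alpha/6}\Big\}=\frac{81\,Bd\ell}{\alpha^2}.
\]
Since $d=O(\ln(1/\tau))$, this has the stated order. \qed

\section{Related Work}\label{sec:related}

Algorithm~1 and the case analysis of its answers are due to Dwork \emph{et al.}~\cite{holdout}. Markov quilts, max-influence and their estimation for Markov chains are due to Song, Wang and Chaudhuri~\cite{song}. The statement of Theorem~\ref{thm:main} is Zhao's~\cite{zhao}, and we know of no other proof of it in the literature.

For independent samples, the fact that privacy bounds the expected bias of a query is a folklore observation attributed to McSherry; inequality~\eqref{eq:mean} is a version of it for quilts. Dwork \emph{et al.}~\cite{validity} obtained high-probability bounds by computing moments. Bassily \emph{et al.}~\cite{monitor} obtained optimal rates by the monitor argument, which selects the worst of many independent runs. Jung \emph{et al.}~\cite{jung} gave the simplest proof we know for i.i.d.\ data. They study the posterior distribution given the transcript, and show that it has Chernoff-type concentration under pure privacy. We take the posterior viewpoint from them. Their results assume a product distribution, whereas Lemma~\ref{lem:weight} allows a record to be determined by the records near it.

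The closest later result for correlated data is that of Kontorovich, Sadigurschi and Stemmer~\cite{kss}, who extend the monitor argument and give an application to Markov chains. Their general theorem also covers approximate differential privacy, which ours does not. It has an additive error of $2\psi$, where the Gibbs dependence $\psi$ measures the effect on a record of conditioning on \emph{all} the others. This corresponds to blankets and does not give the quilt bound: repeated fair bits have $\psi=1/2$, while Theorem~\ref{thm:main} applies to them once there are enough independent bits. Bassily and Freund~\cite{bf} and Rapoport, Cohen and Stemmer~\cite{rcs} instead allow any correlations and assume that the queries are concentrated.

The proof of Lemma~\ref{lem:weight} has precedents in the study of concentration. Separating the terms near $X_i$ from the others inside an exponential moment goes back at least to Janson~\cite{janson}. Bounding $\E[Ue^U]$ is the basic step of Stein's method for concentration, as developed by Chatterjee~\cite{chatterjee} and by Ghosh and Goldstein~\cite{gg}, where it leads to a differential inequality. Steinke and Ullman~\cite{su} derive tail bounds for independent sums from the privacy of exponential weights on many copies of the sum. Our contribution is to treat the likelihood of the transcript and the exponential of the query as a single smooth weight on a single correlated sample.

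\section{Conclusion}\label{sec:conclusion}

Zhao's guarantee for holdout reuse follows from the privacy of Thresholdout and one inequality for smooth weights, with no change to its parameters or sample size. The correlations enter only through~\eqref{eq:far}. They cost a bias of $b+\epsilon k$ and reduce the effective sample size from $n$ to $n/k$. The second effect is the one missing from the original single-query bound, and the sample size of the main theorem is already large enough to absorb it.

\begin{thebibliography}{99}\small

\bibitem{bf} R.~Bassily and Y.~Freund. Typicality-based stability and privacy. arXiv preprint, 2016.

\bibitem{monitor} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016. arXiv:1511.02513.

\bibitem{cr} M.~Cesar and R.~Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. \emph{ALT}, 2021. arXiv:2004.07223.

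\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields} 138, 2007. arXiv:math/0604352.

\bibitem{holdout} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}, 2015. arXiv:1506.02629.

\bibitem{validity} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015. arXiv:1411.2664.

\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{book} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science} 9, 2014.

\bibitem{gg} S.~Ghosh and L.~Goldstein. Concentration of measures via size-biased couplings. \emph{Probability Theory and Related Fields} 149, 2011. arXiv:0906.3886.

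\bibitem{janson} S.~Janson. Poisson approximation for large deviations. \emph{Random Structures and Algorithms} 1, 1990.

\bibitem{jung} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020. arXiv:1909.03577.

\bibitem{kss} A.~Kontorovich, M.~Sadigurschi and U.~Stemmer. Adaptive data analysis with correlated observations. \emph{ICML}, 2022. arXiv:2201.08704.

\bibitem{lp} D.~A.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.

\bibitem{rcs} E.~Rapoport, E.~Cohen and U.~Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.

\bibitem{rrst} R.~Rogers, A.~Roth, A.~Smith and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.

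\bibitem{song} S.~Song, Y.~Wang and K.~Chaudhuri. Pufferfish privacy mechanisms for correlated data. \emph{SIGMOD}, 2017. arXiv:1603.03977.

\bibitem{su} T.~Steinke and J.~Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.

\bibitem{yang} B.~Yang, I.~Sato and H.~Nakagawa. Bayesian differential privacy on correlated data. \emph{SIGMOD}, 2015.

\bibitem{zhao} J.~Zhao. Adaptive statistical learning with Bayesian differential privacy. \emph{WPES}, 2017. arXiv:1911.00765.

\end{thebibliography}

\appendix
\section{Appendix: Establishing Theorem~\ref{thm:info}}

Nothing above depends on this appendix. Write $Y$ for $Y(X)$. The mechanism is \emph{$\epsilon$-Bayesian differentially private}~\cite{yang} if
\[
\pr[Y\in A\mid x_i,x_S]\le e^\epsilon\,\pr[Y\in A\mid x_i',x_S]
\]
for all events $A$, all $i$, all index sets $S\not\ni i$, and all conditioning values of positive probability. Let $X\times Y$ be a pair of independent variables distributed as $X$ and $Y$. The bound $I^\beta_\infty(X;Y)\le t\log_2e$ on \emph{approximate max-information}~\cite{holdout} means that
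\begin{equation}\label{eq:info}
\pr[(X,Y)\in O]\le e^t\,\pr[X\times Y\in O]+\beta\qquad\text{for all events }O.
\end{equation}
We reveal one record at a time, as in~\cite{rrst}, and use the moment bound familiar from bounded-range composition~\cite{cr}.

Let $p(y\mid x_1,\dots,x_i)$ be the conditional density of $Y$ with respect to its marginal distribution. Since $\cX$ is countable, the privacy inequalities hold between all these densities for almost every $y$. Fix such a $y$, let $X\sim\cP$, and put $M_i=p(y\mid X_1,\dots,X_i)$, so that $M_0=1$. Given $X_1,\dots,X_{i-1}$, the possible values of $M_i$ have mean $M_{i-1}$ and lie within a factor $e^\epsilon$ of each other. In particular they are positive, by induction. The function
\[
\phi(s)=\ln\E\big[(M_i/M_{i-1})^s\mid X_1,\dots,X_{i-1}\big]
\]
vanishes at $0$ and $1$. Its second derivative is the variance, under a tilted distribution, of a variable confined to an interval of length $\epsilon$, so $\phi''\le\epsilon^2/4$. Hence $\phi(s)-\epsilon^2s(s-1)/8$ is concave with zeros at $0$ and $1$, and is nonpositive for $s\ge1$. Applying this for $i=n,\dots,1$ with $s=1+\lambda$ gives, for $\lambda>0$,
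\[
\E\big[M_n\mathbf 1\{M_n>e^t\}\big]\le e^{-\lambda t}\,\E M_n^{1+\lambda}\le\exp\Big(\frac{n\epsilon^2\lambda(1+\lambda)}{8}-\lambda t\Big).
\]
The right side equals $\beta$ for $t=n\epsilon^2/8+\epsilon\sqrt{n\ln(1/\beta)/2}$ and $\lambda=\sqrt{8\ln(1/\beta)/(n\epsilon^2)}$. Now $M_n$ is the density of $(X,Y)$ with respect to $X\times Y$. Averaging over $y$ shows that this density exceeds $e^t$ on a set of joint probability at most $\beta$, which gives~\eqref{eq:info}. \qed

\end{document}
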